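\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{tw}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The price of locality in post-hoc tests for dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A post-hoc test for local dependence has to name a pair of quantiles and the sign of the dependence there. Such tests are expected to be less powerful than global tests of independence. We measure the loss by a ratio of sample sizes, requiring that false statements be controlled under every distribution with continuous margins. As the significance level tends to zero, we find the limit of this ratio for every dependent copula. It always exceeds one. For local alternatives, the best limiting ratio is attained by trimmed critical surfaces with equal local levels.

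At a fixed level the loss can vanish. Consider a two-sided test based on a nonnegatively weighted average of the empirical quantile dependence function over a compact set. If an explicit diameter of the weight is at most $\sqrt8$, then at the 5\% level each rejection can be accompanied by one point and a sign, with no asymptotic loss of power or of error control. For local Gaussian alternatives it follows that locality costs at most 17\% more observations at the 5\% level, against 147\% in the small-level limit. The proof rests on a sharp, dimension-free inequality for Gaussian maxima.
\end{abstract}

\begin{quote}
\textit{Keywords}: Local dependence; Quantile dependence function; Consonance; Relative efficiency; Localization lemma.
\end{quote}

\section{Introduction}

A rejection of independence is rarely the end of an analysis, since one also wants to know where the variables are dependent and in which direction. Local answers are offered by multiscale scanning (Ma and Mao, 2019), binary expansions (Zhang, 2019) and dependence diagrams (\'Cmiel and Ledwina, 2024; see Medovikov, 2026, for time series). The diagrams are based on the quantile dependence function $q$ of Ledwina (2015).

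\'Cmiel and Gibas (2025) compare an estimator of $q$ with two critical surfaces. They prove that the resulting post-hoc test has the right level under independence and is consistent. In their simulations it is usually a little weaker than the related global test, and they attribute this to a general loss caused by locality. This raises two questions. Must every post-hoc test lose power? If so, how much?

Under an error constraint imposed only at independence there is no loss, because any global test could name an arbitrary point. We therefore require the statements to be reliable under every distribution with continuous margins. The answer then depends on the significance level $\alpha$.

As $\alpha\to0$, a loss is unavoidable, and we determine it exactly for local alternatives (Theorem~\ref{t2}) and for all fixed alternatives (Theorem~\ref{t3}). In the local case, surfaces with equal local levels are first-order optimal among all post-hoc tests. These results use classical tools: Stein's lemma, the multinomial bounds of Hoeffding (1965), and the combination of tests by their smallest p-value, as in Berk and Jones (1978).

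Our main result, Theorem~\ref{t1}, shows that this limit is a poor guide at the 5\% level. There a whole class of linear rank tests can be turned into post-hoc tests at no asymptotic cost. In one example the ratio of sample sizes is exactly $1$ at the 5\% level, although it tends to $3.89$ as $\alpha\to0$.

In multiple testing, the property that a global rejection entails an individual one is called consonance (Gabriel, 1969). Bittman et al.\ (2009) and Romano et al.\ (2011) obtain it by changing the global rejection region. The result closest to Theorem~\ref{t1} is that of Rosenblum (2014). For two subpopulations, he shows that one of them can be named whenever the overall $z$-test rejects. Here the hypotheses form a correlated continuum, so we need an argument that does not depend on their number. It is supplied by Proposition~\ref{p2}, which we prove with the localization lemma of Lov\'asz and Simonovits (1993).

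Section 2 defines the price of locality. Section 3 introduces the test and states the theorems. Examples are given in Section 4, the computation is described in Section 5, and Section 6 contains the proofs.

\section{Post-hoc tests and the price of locality}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ from a distribution $H$ with continuous margins and copula $C$. For $t=(u,v)\in(0,1)^2$ put
\[
\Pi(t)=uv,\qquad \sigma(t)=\sqrt{u(1-u)v(1-v)},\qquad q(t)=q_H(t)=\frac{C(t)-\Pi(t)}{\sigma(t)}.
\]
With $R_i,S_i$ denoting the marginal ranks, let
\[
C_n(t)=\frac1n\sum_{i=1}^n1(R_i/n\le u,\ S_i/n\le v),\qquad W_n=\sqrt n\,(C_n-\Pi),\qquad q_n=\frac{C_n-\Pi}{\sigma}.
\]
Under independence $W_n$ converges to the Brownian pillow $B$, the centred Gaussian field with covariance $(u\wedge u'-uu')(v\wedge v'-vv')$. We write $\|\cdot\|$ for the supremum norm, $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $z=\Phi^{-1}(1-\alpha/2)$.

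A \emph{post-hoc test} returns two sets $D_n^+,D_n^-\subset(0,1)^2$, possibly using randomization. Its error is
\[
\mathrm{err}_n=\sup_H P_H\big(D_n^+\not\subset\{q_H>0\}\ \text{ or }\ D_n^-\not\subset\{q_H<0\}\big),
\]
where $H$ ranges over all distributions with continuous margins. The test is \emph{valid} at level $\alpha$ if $\mathrm{err}_n\le\alpha$, and \emph{asymptotically valid} if $\limsup_n\mathrm{err}_n\le\alpha$. As in \'Cmiel and Gibas (2025), its global decision is $G_n=1(D_n^+\cup D_n^-\ne\emptyset)$, and its \emph{power} is $P(G_n=1)$.

Consider copulas $C_\vartheta$ whose densities satisfy $\|\sqrt{c_\vartheta}-1-\vartheta\dot h/2\|_2=o(\vartheta)$, where $\|\dot h\|_2=1$. Put $h(u,v)=\int_0^u\!\int_0^v\dot h$. We call $C_{a/\sqrt n}$ a \emph{local alternative} in the direction $h$. It is contiguous to independence, and $\sqrt n(C_{a/\sqrt n}-\Pi)\to ah$ uniformly.

Fix $\beta\in(\alpha,1)$. Let $a_{\rm loc}$ be the infimum of those $a>0$ for which some asymptotically valid post-hoc test has lower limiting power at least $\beta$ under both $C_{a/\sqrt n}$ and $C_{-a/\sqrt n}$. Define $a_{\rm glob}$ in the same way for tests of independence of asymptotic level $\alpha$. By local asymptotic normality (van der Vaart, 1998, Chapter 15), $a_{\rm glob}$ solves $\Phi(a-z)+\Phi(-a-z)=\beta$. The \emph{price of locality} is
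\[
\mathcal P_{\alpha,\beta}(h)=(a_{\rm loc}/a_{\rm glob})^2\ \ge 1.
\]
It is the asymptotic factor by which the sample must grow if dependence is to be located as well as detected.

\section{The test and its efficiency}

\subsection{A fixed significance level}

Let $\mu$ be a finite nonnegative measure with compact support $Q\subset(0,1)^2$, scaled so that $A=\int B\,d\mu$ has variance one. The global test under consideration rejects when
\begin{equation}\label{global}
\Big|\int W_n\,d\mu\Big|>z .
\end{equation}
The function $r(t)=\Cov(B(t),A)$ is continuous and positive on $Q$, and $d\pi=r\,d\mu$ is a probability measure. Define the \emph{diameter} of $\mu$ by
\[
\Delta(\mu)^2=\max_{s,t\in Q}\Var\Big(\frac{B(s)}{r(s)}-\frac{B(t)}{r(t)}\Big).
\]
Take probability measures $\pi_n$ with finite supports $Q_n\subset Q$ that converge weakly to $\pi$. Choose penalties $c_n(t)$, $t\in Q_n$, such that
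\begin{equation}\label{penalty}
\operatorname*{arg\,max}_{t\in Q_n}\Big\{\frac{B(t)}{r(t)}+c_n(t)\Big\}\quad\text{has distribution }\pi_n .
\end{equation}
Their existence is shown in Section 5. Finally, put
\[
A_n=\int \frac{W_n}{r}\,d\pi_n,\qquad \omega_n=\sup_{|s-t|_\infty\le n^{-1/3}}|W_n(s)-W_n(t)| .
\]
The post-hoc test uses only the ranks and has three steps.
\begin{enumerate}
\item If $\|W_n\|>\log n$, return $D_n^\pm=\{t:\pm W_n(t)>\log n\}$.
\item Otherwise, if $\omega_n>1/\log n$, return empty sets.
\item Otherwise, return empty sets if $|A_n|\le z$. If $|A_n|>z$, report the sign $\varsigma$ of $A_n$ at the point
\[
\hat t_n=\operatorname*{arg\,max}_{t\in Q_n}\Big\{\varsigma\,\frac{W_n(t)}{r(t)}+c_n(t)\Big\}.
\]
\end{enumerate}
Steps 1 and 2 deal with copulas that are far from independence or very rough. Under local alternatives Step 3 is reached with probability tending to one.

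For $x>0$ define
\begin{equation}\label{Lambda}
\Lambda(x)=\sup_{0<p<1}\Phi\Big(-\Phi^{-1}(p)-\frac xp\Big),
\end{equation}
and put $\Lambda(x)=1$ for $x\le0$. This function is continuous and nonincreasing, and it vanishes at infinity.

\begin{tw}\label{t1}
Let $\mu$ be as above. Suppose that $\Delta(\mu)\le\Delta$ for some $\Delta>0$ such that
\begin{equation}\label{cond}
\Phi(\theta-z)\,\Lambda(\theta/\Delta)+\Phi(-\theta-z)\le\alpha\qquad\text{for all }\theta\ge0 .
\end{equation}
Then the test above has the following properties.
\begin{itemize}
\item[(a)] It is asymptotically valid at level $\alpha$.
\item[(b)] Under independence and under every local alternative, $G_n$ equals the decision of the global test \eqref{global} with probability tending to one.
\item[(c)] For every fixed $H$, $P_H(t\in D_n^+)\to1$ if $q(t)>0$, and $P_H(t\in D_n^-)\to1$ if $q(t)<0$.
\end{itemize}
Consequently $\mathcal P_{\alpha,\beta}(h)\le(\int h\,d\mu)^{-2}$ for all $h$ and $\beta$, and $\mathcal P_{\alpha,\beta}(r)=1$.
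\end{tw}

\begin{prop}\label{p1}
Condition \eqref{cond} holds for $\alpha=0.05$ and $\Delta=\sqrt8$. For every $\alpha\in(0,1)$ it holds with $\Delta=0.79/(z+1)$.
\end{prop}

The idea is as follows. A signal of size $\theta$ raises the probability of rejection above $\alpha$, but it also draws the maximizer towards points where the reported sign is right. The second effect must outweigh the first, whatever the shape of the signal. The next inequality quantifies it.

\begin{prop}\label{p2}
Let $(Z_1,\dots,Z_k)$ be a Gaussian vector with any mean and with $0<\Var(Z_i-Z_j)\le\Delta^2$ for $i\ne j$. Let $T$ be the index of its largest coordinate. Then, for every $y\in\mathbb R^k$,
\[
P\Big(\max_i(Z_i+y_i)\le\max_iZ_i\Big)\le\Lambda\Big(\frac{E\,y_T}{\Delta}\Big).
\]
For every positive value of $E\,y_T/\Delta$, the bound is attained by some example with $k=2$.
\end{prop}

For finitely many normal statistics the conclusion is exact.

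\begin{cor}\label{c1}
Let $V\sim N_k(\xi,\Sigma)$ with $\Sigma$ known and nonsingular. Let $A=\sum w_iV_i$ have variance one, where $w_i>0$ and $r_i=\Cov(V_i,A)>0$. Suppose that $\Var(V_i/r_i-V_j/r_j)\le8$ for all $i,j$. Then there is a rule that declares the sign of one $\xi_i$ whenever the two-sided 5\% test based on $A$ rejects, and that makes a false declaration with probability at most $0.05$ for every $\xi$.
\end{cor}

For instance, the corollary covers the generalized least squares test of O'Brien (1984) for any number of standardized endpoints, provided its weights are positive and all correlations are at least $0.2$. In that case the $r_i$ are equal and $r_i^2\ge0.2$.

\subsection{Small significance levels}

For a direction $h$ put $\rho(h)=\sup_t|h(t)|/\sigma(t)$. Here $h(t)/\sigma(t)$ is the inner product of $\dot h$ with the unit vector
\[
\psi_t(x,y)=\big(1(x\le u)-u\big)\big(1(y\le v)-v\big)/\sigma(t).
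\]
It is continuous in $t$ and tends to zero at the boundary. Hence $\rho(h)<1$ unless $\dot h=\pm\psi_t$ for some $t$.

Let $b_\alpha$ be the $(1-\alpha)$-quantile of the maximum of $|B|/\sigma$ on $[\alpha,1-\alpha]^2$. The \emph{surface test} keeps Steps 1 and 2, and in Step 3 it returns
\[
D_n^\pm=\{t\in[\alpha,1-\alpha]^2:\ \pm\sqrt n\,q_n(t)>b_\alpha\}.
\]
This is a trimmed, asymptotic form of the critical surfaces of \'Cmiel and Gibas (2025).

\begin{tw}\label{t2}
For every direction $h$ and every $\beta\in(0,1)$,
\[
\lim_{\alpha\to0}\mathcal P_{\alpha,\beta}(h)=\rho(h)^{-2}.
\]
The surface test is asymptotically valid and attains this limit for all $h$ simultaneously.
\end{tw}

For a fixed copula $C$, let $N_{\rm loc}$ be the smallest sample size at which some valid post-hoc test has power at least $\beta$ under $C$. Let $N_{\rm glob}$ be the same quantity for level $\alpha$ tests of independence. Write $\KL$ for the Kullback--Leibler divergence and $\kl(x,u)$ for its value between Bernoulli laws. For $(U,V)\sim C$, let $I(C)=\KL(C\|\Pi)$ be the mutual information of $U$ and $V$, and let $I(x,y)$ be that of $1(U\le x)$ and $1(V\le y)$. Define
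\[
K(u,v)=\min_{(x,y)\in[0,1]^2}\big\{I(x,y)+\kl(x,u)+\kl(y,v)\big\},\qquad K(C)=\sup_{(u,v)\in(0,1)^2}K(u,v).
\]

\begin{tw}\label{t3}
For every copula $C\ne\Pi$ we have $0<K(C)<I(C)\le\infty$. For every $\beta\in(0,1)$,
\[
\lim_{\alpha\to0}\frac{N_{\rm loc}}{\log(1/\alpha)}=\frac1{K(C)},\qquad
\lim_{\alpha\to0}\frac{N_{\rm loc}}{N_{\rm glob}}=\frac{I(C)}{K(C)}>1 .
\]
The first limit is attained by a valid rank test that does not depend on $C$.
\end{tw}

Thus at small levels a local statement can draw only on the information in one $2\times2$ table. The two terms $\kl$ account for the quantiles being unknown.

\begin{obs}
The lower bounds in Theorems \ref{t2} and \ref{t3} also hold if only the false discovery rate is controlled, with proportions measured by any probability measure on the reported set. Indeed, drawing one point from that measure gives a valid (respectively, asymptotically valid) post-hoc test with the same power.
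\end{obs}

\section{Examples}

Let $h(u,v)=g(u)g(v)$, where $g$ is concave, symmetric about $1/2$, zero at the endpoints, and $\int g'^2=1$. Let $g_\epsilon$ agree with $g$ on $\{0\}\cup[\epsilon,1-\epsilon]\cup\{1\}$ and be linear on the two remaining intervals. Put $e_\epsilon=\int g_\epsilon'^2=\int g'g_\epsilon'$ and
\[
\mu=(-g_\epsilon'')\otimes(-g_\epsilon'')/e_\epsilon .
\]
Then \eqref{global} is the rank correlation test with scores $g'$ averaged over each tail. Integration by parts gives $r=g_\epsilon\otimes g_\epsilon/e_\epsilon$ and $\int h\,d\mu=e_\epsilon$.

On $[\epsilon,1-\epsilon]^2$ all correlations of $B$ are at least $R=\epsilon^2/(1-\epsilon)^2$. Also, $\sigma/r$ is at most
\[
M=e_\epsilon\max_{\epsilon\le u\le1/2}u(1-u)/g(u)^2 .
\]
Hence, if $R\le1/2$ or $\sigma/r$ is constant on this square,
\begin{equation}\label{diam}
\Delta(\mu)^2\le2(1-R)M^2 .
\end{equation}

\paragraph{Farlie--Gumbel--Morgenstern copula.} Here $g(u)=\sqrt3\,u(1-u)$, Spearman's test is optimal, and $\rho=3/4$. We have $e_\epsilon=1-2\epsilon^3$, and $\epsilon=1/5$ gives $M=2.05$. So Spearman's test, with the lowest fifth and the highest fifth of each sample treated as ties, has a free post-hoc version at the 5\% level.

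\paragraph{Gaussian copula.} Here $g=\varphi\circ\Phi^{-1}$. The function $\varphi^2/(\Phi(1-\Phi))$ is even and log-concave, because $(\log\Phi)''>-1$. Therefore $\rho=2/\pi$, and the maximum defining $M$ is attained at $u=\epsilon$. With $x=\Phi^{-1}(1-\epsilon)$ we have $e_\epsilon=1-2\{\epsilon+x\varphi(x)-\varphi(x)^2/\epsilon\}$. For $\epsilon=0.18$ this gives $e_\epsilon\approx0.9247$ and $M\approx1.982$.

\paragraph{Flat dependence.} Let $g=g_\epsilon$ be proportional to $\sqrt{u(1-u)}$ on $[\epsilon,1-\epsilon]$. Then the copula $\Pi+\vartheta h$ has constant $q$ on $[\epsilon,1-\epsilon]^2$. Direct integration gives $h=r$, $M=1+\frac12\log\frac{1-\epsilon}{\epsilon}$ and $\rho=1/M$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Alternative & $\epsilon$ & Bound \eqref{diam} & Price at $\alpha=0.05$ & Price as $\alpha\to0$\\
\midrule
Farlie--Gumbel--Morgenstern & $1/5$ & 7.88 & $\le1.033$ & $16/9\approx1.78$\\
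Gaussian & $0.18$ & 7.48 & $\le1.17$ & $\pi^2/4\approx2.47$\\
Flat & $1/8$ & 7.63 & $1$ & $(1+\frac12\log7)^2\approx3.89$\\
\bottomrule
\end{tabular}
\caption{The price of locality, from Theorems \ref{t1} and \ref{t2}. The entries hold for every $\beta$.}
\end{table}

The flat family also shows that the order $1/z$ in Proposition~\ref{p1} cannot be improved.

\begin{prop}\label{p3}
Let $\mu$ be the measure of the flat example. If $z^2(M-1)/M>16\log5$, then no asymptotically valid post-hoc test has property (b) of Theorem~\ref{t1}.
\end{prop}

As $\epsilon\uparrow1/2$ we have $\Delta(\mu)^2\sim8(M-1)$. So, for $\epsilon$ near $1/2$, the test \eqref{global} has a free post-hoc version when $(z+1)\Delta(\mu)\le0.79$, and it has none when $z\Delta(\mu)\ge15$.

\begin{obs}
Under local alternatives the test of Theorem~\ref{t1} reports a single point. The theorem does not cover the unmodified Spearman test, whose diameter is infinite, or omnibus tests such as that of \'Cmiel and Ledwina (2024). We do not know whether these have free post-hoc versions at the 5\% level.
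\end{obs}

\section{The algorithm}

The penalties in \eqref{penalty} solve a semi-discrete transport problem (Aurenhammer et al., 1998). Consider the convex function
\[
c\ \longmapsto\ E\max_{t\in Q_n}\{B(t)/r(t)+c(t)\}-\sum_{t\in Q_n}\pi_n(t)c(t).
\]
It is unchanged when a constant is added to $c$, and it is at least $\max c-\sum\pi_n(t)c(t)$. Hence it attains its minimum. Ties have probability zero, so its partial derivative at $t$ is the probability that $t$ is the maximizer, minus $\pi_n(t)$. Every minimizer therefore satisfies \eqref{penalty}.

The penalties do not depend on the data. They can be approximated in advance by stochastic gradient descent: simulate $B$, lower $c$ at the maximizer by a small step, and add the same multiple of $\pi_n$ to $c$.

\section{Proofs}

\subsection{Proof of Theorem \ref{t1} and Corollary \ref{c1}}

The test is based on ranks, so we may assume that the margins are uniform.

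\begin{lem}\label{l1}
Let the $n$-th sample come from an arbitrary copula $C^{(n)}$, and put $h_n=\sqrt n(C^{(n)}-\Pi)$. There are processes $B_n$ such that:
\begin{itemize}
\item[(i)] $\|W_n-h_n\|=O_P(1)$ and $P(\|W_n-h_n-B_n\|\le\omega_n)\to1$;
\item[(ii)] if $\|C^{(n)}-\Pi\|\to0$, then $B_n$ converges weakly to $B$ in the supremum norm;
\item[(iii)] under independence and under local alternatives, $P(\omega_n\le1/\log n)\to1$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\hat H,\hat F,\hat G$ be the joint and marginal empirical distribution functions, and let $\mathbb G_n=\sqrt n(\hat H-C^{(n)})$. Since $C_n(\hat F(u),\hat G(v))=\hat H(u,v)$, we have the identity
\[
W_n(\hat F(u),\hat G(v))=h_n(u,v)+B_n(u,v),
\]
where
\[
B_n(u,v)=\mathbb G_n(u,v)-v\,\mathbb G_n(u,1)-u\,\mathbb G_n(1,v)-n^{-1/2}\mathbb G_n(u,1)\mathbb G_n(1,v).
\]
Quadrants form a Donsker class uniformly in the underlying law (van der Vaart and Wellner, 1996, Section 2.8). This gives $\|B_n\|=O_P(1)$ and (ii). The point $(\hat F(u),\hat G(v))$ is uniformly within $O_P(n^{-1/2})$ of $(u,v)$, and $|W_n(s)-W_n(t)|\le2\sqrt n\,|s-t|_1+2/\sqrt n$. This gives (i).

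Under independence, an increment of $nC_n$ in one coordinate over a distance at most $n^{-1/3}$ is hypergeometric with at most $n^{2/3}+1$ draws. By Hoeffding's inequality, it deviates from its mean by more than $\sqrt n/(3\log n)$ with probability at most $2\exp\{-n^{1/3}/(9\log^2n)\}$. There are $O(n^3)$ such increments, and $\|EC_n-\Pi\|\le2/n$. This proves (iii) under independence, and contiguity extends it to local alternatives.
\end{proof}

To prove (a), it suffices to bound the upper limit of the error probability along an arbitrary sequence $C^{(n)}$, and we may pass to subsequences. By Lemma~\ref{l1}(i), the probability of a false statement in Step 1 tends to zero. If $\|C^{(n)}-\Pi\|$ stays away from zero, Step 1 applies with probability tending to one. We may therefore assume that $\|C^{(n)}-\Pi\|\to0$. By the almost sure representation theorem, we may also assume that $\|B_n-B\|\to0$ in probability.

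Put
\[
y_n=h_n/r,\qquad \theta_n=\int y_n\,d\pi_n,\qquad Z_n=B/r+c_n .
\]
Along a subsequence $\theta_n\to\theta\in[-\infty,\infty]$. The two signs are treated alike, so let $\theta\ge0$. Fix $\varepsilon>0$. Since $B/r$ is continuous on $Q$, we have $\int B/r\,d\pi_n\to A$. Hence, outside an event of vanishing probability, whenever Step 3 is reached,
\[
\max_{Q_n}\big|W_n/r-y_n-B/r\big|\le\varepsilon/2,\qquad |A_n-\theta_n-A|\le\varepsilon .
\]
A negative statement then requires $A<-z-\theta_n+\varepsilon$. A false positive statement requires $A>z-\theta_n-\varepsilon$ and $y_n(\hat t_n)\le0$. The point $\hat t_n$ maximizes $Z_n+y_n$ up to $\varepsilon$, so the last condition implies
\begin{equation}\label{event}
\max_{Q_n}(Z_n+y_n-\varepsilon)\le\max_{Q_n}Z_n .
\end{equation}
By \eqref{penalty} and Proposition~\ref{p2}, the event \eqref{event} has probability at most $\Lambda((\theta_n-\varepsilon)/\Delta)$. It depends only on the differences $Z_n(s)-Z_n(t)$. These are independent of $A$, because $\Cov(B(t)/r(t),A)=1$ for all $t$. The upper limit of the error probability is therefore at most
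\[
\Phi(\theta+\varepsilon-z)\,\Lambda\big((\theta-\varepsilon)/\Delta\big)+\Phi(-\theta+\varepsilon-z).
\]
Letting $\varepsilon\to0$ and using \eqref{cond} proves (a).

Under a local alternative, including the case $a=0$, Lemma~\ref{l1} shows that $W_n$ converges weakly to the continuous field $ah+B$. It also shows that Step 3 is reached with probability tending to one. Thus $A_n-\int W_n\,d\mu\to0$ in probability, and both statistics have the limit $N(a\int h\,d\mu,1)$. This proves (b) and the bound on the price. The direction $r$ has the bounded score $\int\sigma(t)\psi_t\,\mu(dt)$, whose norm is one, and $\int r\,d\mu=1$. So its price is one. Part (c) follows from Lemma~\ref{l1}(i) and Step 1.

For Corollary~\ref{c1}, apply Step 3 to $V_i/r_i$, with penalties chosen as in Section 5 for $\pi_i=w_ir_i$. The calculation above then holds exactly, with $y_i=\xi_i/r_i$ and $\varepsilon=0$. \qed

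\subsection{Proof of Proposition \ref{p2}}

We use two known facts.

\emph{Localization} (Lov\'asz and Simonovits, 1993, Lemma 2.5). Let $g_1,g_2$ be lower semicontinuous integrable functions on $\mathbb R^N$ with positive integrals. Then there are $x_0,x_1\in\mathbb R^N$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that
\[
\int_0^1\ell(s)^{N-1}g_j\big((1-s)x_0+sx_1\big)\,ds>0,\qquad j=1,2 .
\]

\emph{Isoperimetry} (Bakry and Ledoux, 1996). Let $\nu$ be a probability measure on an interval, with density $e^{-s^2/2}$ times a log-concave function. If $\nu(F)\ge\Phi(-c)$, then $\nu\{s:\operatorname{dist}(s,F)>d\}\le\Phi(c-d)$ for all $d\ge0$.

\medskip
We may assume that $\theta=E\,y_T>0$. Write $Z_i=f_i(\Gamma)$, where $\Gamma$ is standard normal in $\mathbb R^N$ and $f_i(x)=\langle a_i,x\rangle+b_i$. Then $|a_i-a_j|\le\Delta$. Put $f=\max_if_i$. Take any $c$ such that $\Phi(-c)$ is smaller than the probability to be bounded. We shall show that
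\begin{equation}\label{key}
\theta\le\Delta\max_{d>0}\,d\,\Phi(c-d).
\end{equation}
This suffices. Indeed, put $p=\Phi(c-d)$ at the maximizer. Then \eqref{key} reads $\theta/\Delta\le p\,(c-\Phi^{-1}(p))$, which gives $\Phi(-c)\le\Lambda(\theta/\Delta)$.

\emph{Reduction to a segment.} Fix $\varepsilon>0$ and define
\[
O=\{x:\ f_i(x)+y_i<f(x)+\varepsilon\text{ for all }i\},\qquad Y(x)=\min\{y_i:\ f_i(x)=f(x)\}.
\]
The set $O$ is open, and $P(\Gamma\in O)>\Phi(-c)$. The function $Y$ is lower semicontinuous, and $EY(\Gamma)=\theta$. Apply localization to $1_O-\Phi(-c)$ and $Y-\theta+\varepsilon$, each multiplied by the Gaussian density. We obtain a probability measure $\nu$ on a segment such that
\[
\nu(O)>\Phi(-c),\qquad \int Y\,d\nu>\theta-\varepsilon .
\]
If the segment is a point, that point lies in $O$, where $Y<\varepsilon$. Then $\theta<2\varepsilon$, which is excluded for small $\varepsilon$. So we can parametrize the segment by arc length, and $\nu$ has the form required for isoperimetry.

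\emph{The estimate on the segment.} Along the segment $f$ is convex and piecewise affine, and any two of its slopes differ by at most $\Delta$. Thus $f''$ is a nonnegative measure of total mass at most $\Delta$. Let $F$ be the closure of the part of the segment lying in $O$. Let $d(s)=\operatorname{dist}(s,F)$, and let $s^*$ be a point of $F$ nearest to $s$.

Suppose that $f$ is differentiable at $s$ and $f_i(s)=f(s)$. Then $f_i$ is the tangent to $f$ at $s$. Since $s^*\in F$, we have $y_i\le f(s^*)-f_i(s^*)+\varepsilon$. Hence
\[
Y(s)-\varepsilon\le f(s^*)-f(s)-f'(s)(s^*-s)=\int|s^*-\tau|\,f''(d\tau),
\]
where the integral is over the points $\tau$ strictly between $s$ and $s^*$. For such $\tau$ we have $|s^*-\tau|=d(\tau)<d(s)$. Therefore, for $\nu$-almost every $s$,
\[
Y(s)-\varepsilon\le\int d(\tau)\,1\big(d(s)>d(\tau)\big)\,f''(d\tau).
\]
Integrating with respect to $\nu$ and using isoperimetry, we get
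\[
\theta-2\varepsilon\le\int d(\tau)\,\Phi\big(c-d(\tau)\big)\,f''(d\tau)\le\Delta\max_{d>0}d\,\Phi(c-d).
\]
Letting $\varepsilon\to0$ gives \eqref{key}.

For sharpness take $k=2$, $\Var(Z_1-Z_2)=\Delta^2$, means such that $P(T=2)=p$, and $y=(0,\theta/p)$. The probability equals $\Phi(-\Phi^{-1}(p)-\theta/(p\Delta))$, and we choose $p$ to maximize it. \qed

\subsection{Proof of Proposition \ref{p1}}

Denote the left side of \eqref{cond} by $\Psi(\theta)$, and put $m=\varphi(z)/\Phi(-z)\le z+1$. Log-concavity of $\Phi$ gives
\begin{equation}\label{tangent}
\Psi(\theta)\le\frac\alpha2\big(e^{m\theta}\Lambda(\theta/\Delta)+e^{-m\theta}\big).
\end{equation}
It also bounds the expression in \eqref{Lambda} by $\exp\{-x\,\varphi(\Phi^{-1}(p))/(p(1-p))\}$. The function $\varphi\circ\Phi^{-1}$ is concave, so it is at least $\sqrt{2/\pi}\min(p,1-p)$. Thus $\Lambda(x)\le e^{-0.79x}$, and \eqref{tangent} proves the second claim.

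Now let $\alpha=0.05$ and $\Delta=\sqrt8$. We have $\Lambda(\theta/\Delta)=\Phi(-c(\theta))$, where
\[
c(\theta)=\min_{s\in\mathbb R}\Big\{s+\frac{\theta}{\Delta\Phi(s)}\Big\}
\]
is increasing and concave. The expression in braces is convex in $s$, so the graph of $c$ is parametrized by
\[
\theta=\Delta\,\Phi(s)^2/\varphi(s),\qquad c=s+\Phi(s)/\varphi(s).
\]
We evaluate it at nine nodes. In the table, $\kappa=\exp\{((\theta'-\theta)^2+(c'-c)^2)/8\}$, where primes refer to the next node. The last two rows are rounded up.
\begin{center}\small
\begin{tabular}{c|rrrrrrrrr}
\toprule
$s$ & $-1.6$ & $-1.2$ & $-0.8$ & $-0.5$ & $-0.3$ & $-0.2$ & $-0.1$ & $0$ & $0.2$\\
\midrule
$\theta$ & 0.0766 & 0.1929 & 0.4382 & 0.7648 & 1.0827 & 1.2804 & 1.5089 & 1.7725 & 2.4270\\
$c$ & $-1.1060$ & $-0.6074$ & $-0.0687$ & 0.3764 & 0.7018 & 0.8759 & 1.0593 & 1.2533 & 1.6813\\
$\Psi$ & 0.0467 & 0.0438 & 0.0421 & 0.0443 & 0.0471 & 0.0480 & 0.0475 & 0.0449 & 0.0316\\
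$\kappa$ & 1.034 & 1.045 & 1.039 & 1.027 & 1.009 & 1.011 & 1.014 & 1.080 & \\
\bottomrule
\end{tabular}
\end{center}

Between two nodes replace $c$ by its chord, which can only increase $\Psi$. Since $(\log\Phi)''\ge-1$, the logarithm of $\Phi(\theta-z)\Phi(-c)$ then exceeds its own chord by at most $\log\kappa$. The exponential function and $\theta\mapsto\Phi(-\theta-z)$ are convex. Hence $\Psi$ is at most $\kappa$ times the larger of its values at the two nodes. By the table, this is below $0.049$ on every interval.

Beyond the last node, $\Psi\le\Phi(-1.68)+\Phi(-4.38)<0.047$. Before the first node $\Phi(s)/\varphi(s)\le0.495$, so
\[
1-\Lambda(\theta/\Delta)\ge\Phi(s)\ge0.71\,\theta\ge m^2\theta^2\ge(1-e^{-m\theta})^2,
\]
because $m<2.34$ and $\theta<0.08$. Substituting this in \eqref{tangent} gives $\Psi\le\alpha$. \qed

\subsection{Proof of Theorem \ref{t2} and Proposition \ref{p3}}

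For a rectangle $J=J_1\times J_2\subset[0,1]^2$, let $E_J$ be the conditional expectation that averages, in coordinate $j$, over each component of $[0,1]\setminus J_j$. Let $f$ be bounded with zero marginal integrals. Then $f-E_Jf$ has the same two properties, and its integral over $[0,u]\times[0,v]$ vanishes for $(u,v)\in J$. Thus, for large $n$,
\begin{equation}\label{null}
1+a(f-E_Jf)/\sqrt n\quad\text{is a copula density with }q=0\text{ on }J .
\end{equation}

\emph{Lower bound.} Let $J$ shrink to a point $t\in[0,1]^2$ through relatively open rectangles. Then $E_J\dot h$ converges in $L^2$ to $(h(t)/\sigma(t))\psi_t$, or to zero if $t$ is on the boundary. By compactness, for each $\varepsilon>0$ the square is covered by finitely many rectangles, say $L$, with $\|E_J\dot h\|_2\le\rho(h)+\varepsilon$. Choose a bounded $f$ with zero marginal integrals and $\|f-\dot h\|_2\le\varepsilon$. For each rectangle of the cover,
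\[
\|\dot h-(f-E_Jf)\|_2\le\rho(h)+2\varepsilon .
\]
Under \eqref{null}, an asymptotically valid test reports a point of $J$ with upper limiting probability at most $\alpha$. By local asymptotic normality and the Neyman--Pearson lemma, the corresponding probability under $C_{a/\sqrt n}$ is at most $\Phi(a(\rho(h)+2\varepsilon)+\Phi^{-1}(\alpha))$. Power $\beta$ therefore requires
\[
a\,(\rho(h)+2\varepsilon)\ge\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta/L).
\]
The number $L$ does not depend on $\alpha$, and $a_{\rm glob}\sim\Phi^{-1}(1-\alpha)\sim\sqrt{2\log(1/\alpha)}$. Hence the lower limit of the price is at least $\rho(h)^{-2}$.

\emph{Upper bound.} We use the same reduction as in Theorem~\ref{t1}(a). Outside an event of vanishing probability, a false statement of the surface test implies that $|B|/\sigma$ exceeds $b_\alpha-\varepsilon$ somewhere on $[\alpha,1-\alpha]^2$. The maximum of $|B|/\sigma$ has a continuous distribution, so the test is asymptotically valid.

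In logit coordinates $B/\sigma$ is a continuous stationary Gaussian field, and $[\alpha,1-\alpha]^2$ is covered by $O(\log^2(1/\alpha))$ unit squares. Gaussian concentration and a union bound give $b_\alpha\le(1+o(1))\sqrt{2\log(1/\alpha)}$. Let $t$ maximize $|h|/\sigma$. For small $\alpha$ it lies in $[\alpha,1-\alpha]^2$, and so the limiting power is at least $\Phi(a\rho(h)-b_\alpha)$. This proves Theorem~\ref{t2}.

\emph{Proposition \ref{p3}.} Suppose that such a test exists. Let $J$ be the left or the right half of the square. Let $\mathcal E_n$ be the event that $\int W_n\,d\mu>z$ and a point of $J$ is reported. For one of the two halves, $\limsup P(\mathcal E_n)\ge\alpha/4$ under independence.

Direct integration gives $\delta^2:=\|\dot h-E_J\dot h\|_2^2=(M-1)/(2M)$. Put $\lambda=\delta z/2$, and take \eqref{null} with $f=\dot h$ and $a=\lambda/\delta$. Under independence its likelihood ratio converges, jointly with $\int W_n\,d\mu$, to $e^{\lambda V-\lambda^2/2}$. Here $V$ is standard normal, jointly normal with $A$, and has correlation $\delta$ with it. Also $P(V\le\lambda,\,A>z)\le\frac\alpha2\Phi(-\lambda)$. Validity under \eqref{null} therefore gives
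\[
\alpha\ge e^{\lambda^2/2}\Big(\frac\alpha4-\frac\alpha2\Phi(-\lambda)\Big)\ge\frac\alpha4\big(e^{\lambda^2/2}-1\big).
\]
Thus $\delta^2z^2\le8\log5$, contrary to the assumption. \qed

\subsection{Proof of Theorem \ref{t3}}

Write $\tau(u,v,c)=(c,\,u-c,\,v-c,\,1-u-v+c)$ for a $2\times2$ probability table, and put $\tau_C(x,y)=\tau(x,y,C(x,y))$. Let $C_H$ denote the copula of $H$. For every admissible $c$,
\begin{equation}\label{tables}
\min\{\KL(C\|H):\ C_H(u,v)=c\}=\min_{x,y}\KL\big(\tau_C(x,y)\,\|\,\tau(u,v,c)\big).
\end{equation}
The inequality ``$\ge$'' follows by partitioning the plane at the quantiles of $H$. For ``$\le$'', give the four quadrants at $(x,y)$ the masses $\tau(u,v,c)$. Inside them keep the conditional laws of $C$, using any absolutely continuous law where $C$ has no mass.

For $c=uv$ the right side of \eqref{tables} equals $K(u,v)$, which is positive when $q_C(u,v)\ne0$. If $q_C(u,v)>0$, minimizing over all $c\le uv$ gives the same value. Indeed, mixing $H$ with $C$ does not increase $\KL(C\|H)$ and changes $q_H(u,v)$ continuously. The case $q_C(u,v)<0$ is symmetric.

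\emph{Lower bound.} Fix a small $\delta>0$. For $t\in[\delta,1-\delta]^2$ take $H$ with $q_H(t)=0$ and $\KL(C\|H)\le K(C)$. Mix $H$ with weight $\delta$ of the countermonotone law having the same margins. The mixture has $q<0$ near $t$, and its divergence is at most $K_\delta=K(C)-\log(1-\delta)$. Using the comonotone law instead gives $q>0$ near $t$.

For the strip $\{u\le\delta\}$, mix $C$ with weight $\delta$ of the uniform law on $[-1,0]\times[0,1]$. This mixture has $q=0$ on the strip and divergence $-\log(1-\delta)$. The other three strips are treated in the same way.

By compactness, $\{G_n=1\}$ is thus covered by finitely many events, say $L$, each stating that a given sign is reported in a given set. Each event has probability at most $\alpha$ under one of finitely many fixed laws $H$ with $\KL(C\|H)\le K_\delta$. If the power is at least $\beta$, one of the events has probability at least $\beta/L$ under $C$. Stein's lemma (Cover and Thomas, 2006, Chapter 11) gives $n\ge(1-o(1))\log(1/\alpha)/K_\delta$. Now let $\delta\to0$.

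\emph{Upper bound.} Enumerate by $l=1,2,\dots$ the pairs consisting of a rational point $(u,v)\in(0,1)^2$ and a sign. For a positive sign put
\[
K_{n,l}=\min_{0\le i,j\le n}\ \min_{c\le uv}\ \KL\big(\tau_{C_n}(i/n,j/n)\,\|\,\tau(u,v,c)\big).
\]
For a negative sign use $c\ge uv$. Report the pair $l$ if $nK_{n,l}\ge\log(2^l(n+1)^4/\alpha)$.

Suppose that statement $l$ is false. The table of counts at the true quantiles is, after division by $n$, one of the tables in the outer minimum. It is multinomial, and its cell probabilities occur in the inner minimum. The method of types gives $P(K_{n,l}\ge x)\le(n+1)^4e^{-nx}$. So the statement is reported with probability at most $2^{-l}\alpha$, and the test is valid.

If statement $l$ is true under $C$, uniform consistency of $C_n$ and lower semicontinuity of $\KL$ give $\liminf_nK_{n,l}\ge K(u,v)$ almost surely. The function $K$ is continuous on $(0,1)^2$, so rational points suffice. Hence the power tends to one as $\alpha\to0$ whenever $n\ge(1+\varepsilon)\log(1/\alpha)/K(C)$.

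\emph{Global tests.} We have $N_{\rm glob}/\log(1/\alpha)\to1/I(C)$. The lower bound is Stein's lemma for $C$ against $\Pi$. For the upper bound, apply the method of types to the empirical mutual information on a fixed finite product partition, and use that $I(C)$ is the supremum over such partitions.

\emph{Strict inequality.} Clearly $K(u,v)\le I(u,v)\le I(C)$, and $I(u,v)$ tends to zero at the boundary. If $K(C)=I(C)$, then all three quantities are equal at some interior point $(u,v)$. The second equality forces $C$ to have a constant density on each of the four quadrants at $(u,v)$. Then $I(x,v)$ is convex in $x\in[0,u]$ and vanishes at $0$, so $I(x,v)\le(x/u)I(u,v)$. Since $\kl(x,u)=O((u-x)^2)$, taking $x$ slightly below $u$ gives $K(u,v)<I(u,v)$. This is a contradiction. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Aurenhammer, F., Hoffmann, F. and Aronov, B. (1998). Minkowski-type theorems and least-squares clustering. \emph{Algorithmica} 20, 61--76.
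\item Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 259--281.
\item Berk, R. H. and Jones, D. H. (1978). Relatively optimal combinations of test statistics. \emph{Scand. J. Statist.} 5, 158--162.
\item Bittman, R. M., Romano, J. P., Vallarino, C. and Wolf, M. (2009). Optimal testing of multiple hypotheses with common effect direction. \emph{Biometrika} 96, 399--410.
\item \'Cmiel, B. and Gibas, B. (2025). The post-hoc test for local dependence. arXiv:2512.20280.
\item \'Cmiel, B. and Ledwina, T. (2024). Detecting dependence structure: visualization and inference. arXiv:2410.05858.
\item Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.
\item Gabriel, K. R. (1969). Simultaneous test procedures---some theory of multiple comparisons. \emph{Ann. Math. Statist.} 40, 224--250.
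\item Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36, 369--401.
\item Ledwina, T. (2015). Visualizing association structure in bivariate copulas using new dependence function. In \emph{Stochastic Models, Statistics and Their Applications}, 19--27. Springer.
\item Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 359--412.
\item Ma, L. and Mao, J. (2019). Fisher exact scanning for dependency. \emph{J. Amer. Statist. Assoc.} 114, 245--258.
\item Medovikov, I. (2026). Dependence maps for time series. arXiv:2612.04858.
\item O'Brien, P. C. (1984). Procedures for comparing samples with multiple endpoints. \emph{Biometrics} 40, 1079--1087.
\item Romano, J. P., Shaikh, A. and Wolf, M. (2011). Consonance and the closure method in multiple testing. \emph{Int. J. Biostat.} 7(1).
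\item Rosenblum, M. (2014). Uniformly most powerful tests for simultaneously detecting a treatment effect in the overall population and at least one subpopulation. \emph{J. Statist. Plann. Inference} 155, 107--116.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Zhang, K. (2019). BET on independence. \emph{J. Amer. Statist. Assoc.} 114, 1620--1637.
\end{list}

\end{document}
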